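\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ub}{\overline u}
\newcommand{\ua}{\underline a}
\newcommand{\ta}{\tilde a}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[Symmetry breaking in optimal design for the heat equation]{Symmetry breaking and a critical time\\ in high-contrast optimal design\\ for the heat equation on a disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

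\begin{document}

\begin{abstract}
This paper concerns the arrangement of two conductors, with diffusion coefficients $\alpha<\beta$ and prescribed volumes, that minimizes the thermal compliance of the unit disc averaged over $(0,T)$. The source is a positive constant and the initial temperature is a nonnegative constant. Although the stationary problem has a radial solution at every contrast, the parabolic problem is shown to have a symmetry-breaking transition. Suppose that the volume fraction $\gamma$ of the better conductor is not $2/3$ and that $T$ is bounded away from zero. As $\alpha\to0$, the transition occurs at $T=(\tau_\gamma+o(1))/\sqrt{\alpha\beta}$, where $\tau_\gamma$ is given by an explicit Sturm--Liouville problem. Below this time no rotation-invariant design is optimal, even among composites. Above it the optimal density is unique, radial and Lipschitz continuous. The level set approximation of Matsushima and Oka, with linear interpolation, has only nonradial solutions for small perturbation parameter in the first regime, and converges strongly in $H^1$ to the optimal density in the second.
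\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega$ be the unit disc of $\R^2$, let $\beta>\alpha>0$ and let $\gamma\in(0,1)$. The sets of densities and of classical designs are
\[
\Theta=\{\theta\in L^\infty(\Omega;[0,1])\colon \|\theta\|_{L^1(\Omega)}=\gamma|\Omega|\},\qquad
\CD=\Theta\cap L^\infty(\Omega;\{0,1\}),
\]
and $\Theta_{\rm rad}$ consists of the radial elements of $\Theta$. Fix constants $f>0$ and $u_0\ge0$. For $\theta\in\Theta$, put $\kappa[\theta]=\alpha+(\beta-\alpha)\theta$ and let $u$ be the weak solution to
\begin{equation}\label{eq:heat}
\partial_tu-\dv(\kappa[\theta]\nabla u)=f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0.
\end{equation}
Following Matsushima and Oka \cite{MO25}, we consider the classical design problem
\begin{equation}\tag{CDP}
\inf_{\chi\in\CD}\cE_T(\chi),\qquad\text{where}\quad \cE_T(\theta):=\frac1T\int_0^T\!\!\int_\Omega fu\,\d x\d t,
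\end{equation}
together with their level set approximation (with the exponent $m=1$),
\begin{equation}\tag{$P$}
\inf_{\phi\in U_{\rm ad}}\Big\{J_\e^T(\phi):=\cE_T(\phi_+)+\frac\e2\int_\Omega|\nabla\phi|^2\,\d x\Big\}.
\end{equation}
Here $\e>0$ and $U_{\rm ad}=\{\phi\in H^1(\Omega)\colon|\phi|\le1,\ \phi_+\in\Theta\}$. All the data are invariant under rotations. We ask for which $T$ the optimal designs are invariant as well.

\subsection{Known results}
The stationary problem was treated by Murat and Tartar \cite{MT} (see also \cite{A02}). Its relaxation is a convex problem for $\theta$. On a disc the optimal density is radial, and it is realized by a laminate whose layers run along the radii. Casado-D\'iaz \cite{CD15} studied its uniqueness and smoothness, and the ball is the example given in \cite{MO25} to motivate the hypothesis that the optimal density lies in $H^1(\Omega)$. Explicit radial solutions are also known for energy problems with several states or several phases \cite{BV19,GIV26}.

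For the heat equation, the problem for the dissipated energy was relaxed in \cite{MPP08}, and Allaire, M\"unch and Periago \cite{AMP10} proved that its solutions approach stationary optimal designs as $T\to+\infty$. In \cite[Theorem 1.1\,(i), (ii)]{MO25}, $(P)$ is shown to have solutions, which approach those of the stationary problem. Such limit theorems do not decide whether a radial design is optimal for any finite $T$, and the convexity argument is no longer available.

Loss of radial symmetry is known for eigenvalue problems in optimal insulation \cite{BBN17,CV26}, and the stability of concentric two-phase configurations for torsion is analyzed in \cite{C17}. These are stationary phenomena. We know of no earlier result in which the finiteness of the time horizon destroys the symmetry of a relaxed two-material design.

\subsection{Main results}
Define $\rho>0$ by $2\int_0^1\min(1,r/\rho)\,r\,\d r=\gamma$, that is,
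\[
\rho=\frac{2}{3\gamma}\quad\text{if }\gamma\le\frac23,\qquad \rho=\sqrt{3(1-\gamma)}\quad\text{if }\gamma\ge\frac23,
\]
and put $\rho_1=\min(\rho,1)$. For $\gamma\neq2/3$, define $\tau_\gamma>0$ by
\begin{equation}\label{eq:tau}
\tau_\gamma^2=\sup_\psi\frac{\int_0^{\rho_1}r(\rho-r)\psi(r)^2\,\d r}{9\int_0^{\rho_1}\psi'(r)^2\,\d r}.
\end{equation}
The supremum is over nonzero $\psi\in H^1(0,\rho_1)$ such that $\psi(0)=0$ and, if $\gamma>2/3$, also $\psi(\rho)=0$.

\begin{thm}\label{T:main}
Let $\Omega$ be the unit disc. Fix constants $\beta,f>0$, $u_0\ge0$ and $\gamma\in(0,1)\setminus\{2/3\}$. For every $T_0>0$ and $\delta\in(0,\tau_\gamma)$, there is $\alpha_0\in(0,\beta)$ such that the following hold for $0<\alpha<\alpha_0$.
\begin{itemize}
\item[\rm(i)] {\rm(}Symmetry breaking{\rm).} If $T_0\le T\le(\tau_\gamma-\delta)/\sqrt{\alpha\beta}$, then
\begin{equation}\label{eq:break}
\inf_{\chi\in\CD}\cE_T(\chi)<\min_{\theta\in\Theta_{\rm rad}}\cE_T(\theta).
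\end{equation}
Moreover, no solution to the relaxation of {\rm(CDP)} by homogenization is invariant under all rotations.
\item[\rm(ii)] {\rm(}Symmetry and uniqueness{\rm).} If $T\ge(\tau_\gamma+\delta)/\sqrt{\alpha\beta}$, then $\cE_T$ has exactly one minimizer $\theta^\ast$ in $\Theta$. It is radial, nondecreasing in $|x|$ and Lipschitz continuous, and
\[
\inf_{\chi\in\CD}\cE_T(\chi)=\cE_T(\theta^\ast).
\]
Every minimizing sequence in $\Theta$ converges to $\theta^\ast$ weakly-$\ast$ in $L^\infty(\Omega)$.
\item[\rm(iii)] {\rm(}Optimal level set functions{\rm).} For $T$ as in {\rm(i)}, no solution to $(P)$ is radial if $\e>0$ is small enough, depending on $\alpha$ and $T$. For $T$ as in {\rm(ii)}, any solutions $\phi_\e^\ast$ to $(P)$ satisfy $\phi_\e^\ast\to\theta^\ast$ strongly in $H^1(\Omega)$ as $\e\to0_+$.
\end{itemize}
\end{thm}

\begin{rmk}[Interpretation and scope]\label{R:scope}\leavevmode
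\begin{itemize}
\item[(i)] (The critical time) Up to the factor $\tau_\gamma$, the critical time is the geometric mean of the diffusion times $1/\alpha$ and $1/\beta$. Near this time the best radial design relaxes to its steady state on the scale $1/\beta$ (Lemma \ref{L:long}), so symmetry is restored long after its transient has died out. For $\gamma>2/3$, a change of variables gives
\[
\tau_\gamma=\frac{1-\gamma}{4\mu_1},
\]
where $\mu_1\approx1.68$ is the first positive eigenvalue of the Graetz problem $\psi''+\mu^2(1-y^2)\psi=0$, $\psi(\pm1)=0$.
\item[(ii)] (The value $\gamma=2/3$) At this value a ring of the pure phase $\beta$ appears in the limiting profile $\min(1,r/\rho)$, and $\tau_\gamma$ jumps. For $\gamma=2/3$, the proofs give (i) with the constant \eqref{eq:tau} computed under $\psi(1)=0$, and (ii) with the larger constant computed without it. In particular, for every $\gamma$ and every fixed $T>0$, symmetry breaks once $\alpha$ is small enough.
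\item[(iii)] (Relation to \cite{MO25}) In the range of Theorem \ref{T:main}\,(ii), we obtain both the hypothesis $\theta^\ast\in H^1(\Omega)$ and the conclusion of \cite[Theorem 1.1\,(iii)]{MO25}. We do not use the monotonicity of the energy in the coefficient matrix asserted in \cite[(4.4)]{MO25}. It fails for nonradial coefficients; see Remark \ref{R:mono}.
\item[(iv)] (Limitations) The nonradial optimal designs are not identified, and $\alpha_0$ is not estimated. The proof of (ii) uses a stream function and is two-dimensional.
\end{itemize}
\end{rmk}

\subsection{Structure of the paper}
Section \ref{S:rad} gives an exact expansion of the energy around a radial design and describes the best radial designs. Section \ref{S:i} proves (i) by bending the radial laminate at a high angular frequency. The second variation has a negative term for every $T$, owing to a log-concavity property of exit times proved in the appendix. Section \ref{S:ii} proves (ii). The point is that no competitor can beat the radial design substantially before this local instability sets in, which follows from a cubic null Lagrangian. The use of null Lagrangians to obtain sharp bounds is in the spirit of the translation method \cite{T85}. Section \ref{S:iii} proves (iii).

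\section{Radial designs}\label{S:rad}
Rescaling $t$ and $u$, we assume from now on that $\beta=f=1$. This leaves $T\sqrt{\alpha\beta}$ unchanged. We write $(r,\omega)$ for polar coordinates, $(e_r,e_\omega)$ for the polar frame and $B_r=\{|x|<r\}$. A prime on a radial function means $\d/\d r$. The positive constants $c,C$ are independent of $\alpha$, of $T\ge T_0$ and of the designs. Pairings $\langle\cdot,\cdot\rangle$ of complex functions are bilinear.

\subsection{Representation of the energy}
Let $A$ be a measurable symmetric matrix field with $\alpha\mathbb I\le A\le\mathbb I$, and let $L_A=-\dv(A\nabla\,\cdot)$ with the Dirichlet condition. Scalars are identified with multiples of $\mathbb I$. By Duhamel's formula, the energy for \eqref{eq:heat} with the coefficient $A$ is
\[
\cE[A]=\langle1,g(L_A)1\rangle,\qquad g(\lambda)=\int_0^\infty k(t)e^{-\lambda t}\,\d t,\qquad k(t)=\Big(k_0-\frac tT\Big)1_{[0,T)}(t),
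\]
where $k_0=1+u_0/T$. Thus $\cE_T(\theta)=\cE[\kappa[\theta]]$. Since $H$-convergence implies strong convergence of $L_A^{-1}$ on $L^2(\Omega)$, the functional $\cE$ is continuous under $H$-convergence.

The relaxed problem is to minimize $\cE[A]$ over the pairs $(\theta,A)$ for which there are $\chi_n\in\CD$ with $\chi_n\to\theta$ weakly-$\ast$ and $\kappa[\chi_n]$ $H$-converging to $A$. Its minimum equals $\inf_{\CD}\cE_T$. We use two standard facts (see \cite[Chapters 1 and 2]{A02}). First, every such pair satisfies $A\le\kappa[\theta]$. Second, for $\theta\in\Theta$ and a measurable unit vector field $\mathbf d$, the simple laminate
\begin{equation}\label{eq:lam}
A=a\,\mathbf d\otimes\mathbf d+\ua\,\mathbf d^\perp\otimes\mathbf d^\perp,\qquad a=\kappa[\theta],\qquad \ua=\frac{\alpha}{1+\alpha-a},
\end{equation}
gives such a pair.

For $d\in\R$, let $\Sigma_d=\{d+te^{i\xi}\colon t\ge0,\ |\xi|\le3\pi/4\}$, with its boundary oriented upward, and put
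\[
\cT[G]=\frac1{2\pi iT}\int_{\partial\Sigma_1}\frac{1+u_0s}{s^2}\,e^{sT}G(s)\,\d s.
\]
Suppose that $G$ is the Laplace transform of a finite measure $\mathsf m$ on $[0,\infty)$ with no atom at $T$, and that $G$ extends holomorphically to $\Sigma_1$ with polynomial growth. Laplace inversion, applied first to a sufficiently high primitive in time, gives
\begin{equation}\label{eq:inv}
\cT[G]=\int k\,\d\mathsf m.
\end{equation}
In particular, $\cE[A]=\cT[G_A]$ with $G_A(s)=\langle1,(s+L_A)^{-1}1\rangle$. If $L_A\ge2d\ge0$, then $|s+\lambda|\ge c(|s|+\lambda)$ for $s\in\Sigma_{-d}$ and $\lambda$ in the spectrum. Hence
\begin{equation}\label{eq:res}
\|L_A(s+L_A)^{-1}\|_{L^2\to L^2}\le C,\qquad\|(s+L_A)^{-1}\|_{H^{-1}\to H^1_0}\le C/\alpha\qquad(s\in\Sigma_{-d}).
\end{equation}
Finally, for any $U\in H^1_0(\Omega)$ and $\Xi=1-(s+L_A)U$, direct substitution gives
\begin{equation}\label{eq:trial}
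G_A(s)=\langle1,U\rangle+\langle\Xi,U\rangle+\langle\Xi,(s+L_A)^{-1}\Xi\rangle.
\end{equation}

\subsection{Expansion around a radial coefficient}
Let $a=a(r)\in[\alpha,1]$ be measurable, and set
\[
U_s=(s+L_a)^{-1}1,\qquad\ub=U_0,\qquad V_s=1-sU_s,\qquad W_s(r)=\frac1{|B_r|}\int_{B_r}V_s\,\d x.
\]
Since $L_aU_s=V_s$, we have
\begin{equation}\label{eq:radial}
\ub'=-\frac r{2a},\qquad U_s'=W_s\ub',\qquad W_s'=\frac2r(V_s-W_s).
\end{equation}
If $L_a\ge2d\ge0$, then \eqref{eq:res} gives $|U_s'|\le C\|V_s\|_{L^2}/\alpha\le C/\alpha$, and therefore
\begin{equation}\label{eq:W}
\|V_s\|_{W^{1,\infty}}+\|W_s\|_{W^{1,\infty}}\le C(1+|s|)/\alpha\qquad(s\in\Sigma_{-d}).
\end{equation}

By the maximum principle, we can define nonnegative random variables $\zeta_r$ and $\sigma_r$ by
\[
\Pb(\zeta_r>t)=(e^{-tL_a}1)(r),\qquad\Pb(\sigma_r>t)=\frac1{|B_r|}\int_{B_r}e^{-tL_a^{(r)}}1\,\d x,
\]
where $L_a^{(r)}$ is the Dirichlet operator on $B_r$. They are the exit time from $\Omega$ starting at radius $r$, and the exit time from $B_r$ starting uniformly. They have no positive atoms. We take them, and their copies $\hat\zeta_r,\hat\sigma_r$, to be independent.

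For $s>0$, we have $V_s(r)=\Ex e^{-s\zeta_r}$, and $V_s/V_s(r)$ is the corresponding function for the disc $B_r$. Hence $W_s(r)=\Ex e^{-s(\zeta_r+\sigma_r)}$. In other words, $\zeta_r+\sigma_r$ has the law of $\zeta_{|x|}$ with $x$ uniformly distributed in $B_r$.

Put $F_r(t)=\Ex k(t+\zeta_r+\hat\zeta_r)$. By \eqref{eq:inv},
\begin{align*}
p(r)^2&:=\cT[W_s(r)^2]=\Ex F_r(\sigma_r+\hat\sigma_r),\\
D(r)&:=\cT[V_sW_s]^2-\cT[V_s^2]\,\cT[W_s^2]=\Ex\big[F_r(\sigma_r)F_r(\hat\sigma_r)-F_r(0)F_r(\sigma_r+\hat\sigma_r)\big].
\end{align*}
By \eqref{eq:W} and Lemma \ref{L:app}\,(a), $p$ is positive, nondecreasing and Lipschitz continuous on $[0,1]$, and $p^2\le k_0$. By Lemma \ref{L:app}\,(b), the expression in the last expectation is nonnegative. Its second term vanishes if $\sigma_r,\hat\sigma_r>T/2$, so
\begin{equation}\label{eq:D}
D(r)\ge F_r(3T/4)^2\,\Pb(T/2<\sigma_r\le3T/4)^2>0.
\end{equation}
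The last probability is positive because $\Pb(\sigma_r>t)$ is a mixture of decaying exponentials.

Let $\nu_s=W_s/p$. Then $\cT[\nu_s'^2]=p^{-4}(\cT[W_s'^2]\cT[W_s^2]-\cT[W_sW_s']^2)$, and \eqref{eq:radial} yields
\begin{equation}\label{eq:q}
\cT[\nu_s^2]=1,\qquad\cT[\nu_s\nu_s']=0,\qquad\cT[\nu_s'^2]=-q,\qquad q:=\frac{4D}{r^2p^4}>0.
\end{equation}
The negative sign in the third identity is the source of symmetry breaking.

Applying $\cT$ to \eqref{eq:trial} with $U=U_s$, we obtain the exact expansion
\begin{equation}\label{eq:exp}
\cE[A]-\cE[a]=-\int_\Omega(Ae_r\cdot e_r-a)M\,\d x+\cT\big[\langle\Phi_s,(s+L_A)^{-1}\Phi_s\rangle\big],
\end{equation}
where
\[
M=(p\,\ub')^2,\qquad\Phi_s=\dv\big((A-a)\nabla U_s\big).
\]
The last term in \eqref{eq:exp} is quadratically small in $\|A-a\|_{L^\infty}$. Differentiating along segments, we see that $\cE$ is nonincreasing on \emph{radial scalar} coefficients. Also, the laminate \eqref{eq:lam} with radial $\theta$ and $\mathbf d=e_r$ has the energy $\cE[a]$. Thus
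\begin{equation}\label{eq:upper}
\inf_{\CD}\cE_T\le\cE_T(\theta)\quad\text{ for all }\theta\in\Theta_{\rm rad}.
\end{equation}

\subsection{The best radial designs}
\begin{lem}\label{L:rad}
The functional $\cE_T$ attains its minimum on $\Theta_{\rm rad}$. Let $\theta^\ast$ be any minimizer and $a=\kappa[\theta^\ast]$. There is $\ell\in(0,C]$ such that $M\le\ell$ on $[a<1]$, $M\ge\ell$ on $[a>\alpha]$, and
\begin{equation}\label{eq:clip}
a(r)=\max\Big\{\alpha,\min\Big\{1,\frac{rp(r)}{2\sqrt\ell}\Big\}\Big\}.
\end{equation}
In particular, $a$ is nondecreasing and Lipschitz continuous. Moreover, $H(r):=\Ex(T/4-\zeta_r)_+$ satisfies
\begin{equation}\label{eq:H}
H'(r)=\frac r{2a}\,\Pb(\zeta_r+\sigma_r\le T/4)\le\sqrt{2M}\le C.
\end{equation}
\end{lem}

\begin{proof}
For a minimizing sequence of coefficients, we may assume that $a_n\to a$ and $1/a_n\to1/a_\flat$ weakly-$\ast$. Then $a_\flat\le a$. On radial functions, $L_{a_n}^{-1}$ has the kernel $\int_{\max(r,\hat r)}^1\d t/(ta_n(t))$, so it converges to $L_{a_\flat}^{-1}$ in the Hilbert--Schmidt norm. Hence $\lim\cE[a_n]=\cE[a_\flat]\ge\cE[a]$, which proves existence.

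By \eqref{eq:exp}, a minimizer maximizes $\theta\mapsto\int_\Omega\theta M\,\d x$ on $\Theta_{\rm rad}$. The bathtub principle gives $\ell$, which is positive since $M>0$ a.e. As $M=(rp/2a)^2$, \eqref{eq:clip} follows. At a radius where $\theta^\ast=\gamma$, we have $\ell=M\le k_0/(4\gamma^2)$. On $[a=1]$, we have $M\le k_0/4$. Thus $M\le C$.

The identity in \eqref{eq:H} follows from $\dv(a\nabla H)=1-e^{-TL_a/4}1$. Since $k\ge1/2$ on $[0,T/2]$, we have $2p^2\ge\Pb(\zeta_r+\sigma_r\le T/4)^2$, which gives the inequality.
\end{proof}

From now on, $\theta^\ast$ and $a$ are as in Lemma \ref{L:rad}. Let $w(r)$ be the mean of $\ub$ over $B_r$. Then $\Ex\zeta_r=\ub(r)$ and $\Ex(\zeta_r+\sigma_r)=w(r)$, and an integration by parts gives
\begin{equation}\label{eq:w}
w'(r)=-\frac2r\,\Ex\sigma_r=-\frac1{r^3}\int_0^r\frac{t^3}{a(t)}\,\d t.
\end{equation}

\begin{lem}\label{L:long}
Along any sequence with $\alpha\to0$ and $T\to+\infty$, we have $\ell\to\rho^2/4$ and $a\to a_0:=\min(1,r/\rho)$ uniformly. Eventually,
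\[
|p^2-1|\le C/T,\qquad cr\le a\le\alpha+Cr,\qquad \ub+|\ub'|+|w'|\le C,\qquad L_a\ge c.
\]
Furthermore, $w'\to-\rho/3$ and $T^2q\to\rho^2/9$ locally uniformly on $(0,\rho_1]$.
\end{lem}

\begin{proof}
By \eqref{eq:H}, $\Ex\min(\zeta_r,T/4)=H(1)-H(r)\le C$ for all $r$. Since $|k(t)-1|\le u_0/T+\min(1,t/T)$, this gives $|p^2-1|\le C/T$. Passing to the limit in the volume constraint with the help of \eqref{eq:clip}, we find $2\sqrt\ell\to\rho$. The claims on $a$, $\ub$ and $w'$ now follow from \eqref{eq:clip}, \eqref{eq:radial} and \eqref{eq:w}. Testing $L_a\ub=1$ with the first eigenfunction gives $L_a\ge1/\|\ub\|_{L^\infty}$.

By Lemma \ref{L:app}\,(a), the third moments of $\zeta_r$ and $\sigma_r$ are uniformly bounded. Also $|k(t)-(k_0-t/T)|\le C(t/T)^3$ for all $t\ge0$. Replacing $k$ by this affine function in the formula for $D$, we get
\[
D=T^{-2}(\Ex\sigma_r)^2+O(T^{-3}).
\]
By \eqref{eq:w}, $T^2q-w'^2\to0$ locally uniformly on $(0,1]$.
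\end{proof}

\section{Proof of (i) in Theorem \ref{T:main}}\label{S:i}
We begin with an instability criterion, which is valid for all $\alpha$ and $T$.

\begin{lem}\label{L:second}
Let $\psi\in C^\infty([0,1])$ be supported in $\{r\in(0,1]\colon\alpha<a(r)<1\}$. If
\[
\mathcal Q(\psi):=\int_0^1\Big(\frac{\psi'^2}{a}-\frac{q\psi^2}{\ua}\Big)r\,\d r<0,
\]
then \eqref{eq:break} holds.
\end{lem}

\begin{proof}
For an integer $n\ge1$, put
\[
b=\frac\psi r\cos n\omega,\qquad\xi=-\frac{\psi'}{na}\sin n\omega.
\]
For small $h$, the function $a_h=a+hb$ equals $\kappa[\theta_h]$ with $\theta_h\in\Theta$. Let $A_h$ be the laminate \eqref{eq:lam} with the density $\theta_h$ and $\mathbf d=\cos(h\xi)e_r+\sin(h\xi)e_\omega$. For fixed $\alpha$, $T$ and $n$,
\[
A_he_r\cdot e_r=a+hb-h^2(a-\ua)\xi^2+O(h^3),\qquad A_he_r\cdot e_\omega=h(a-\ua)\xi+O(h^2).
\]
On the support of $\psi$, we have $M=\ell$ and $U_s'=-\sqrt\ell\,\nu_s$. Hence the first term on the right of \eqref{eq:exp} is
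\begin{equation}\label{eq:first}
\frac{\pi\ell h^2}{n^2}\int_0^1\frac{a-\ua}{a^2}\,\psi'^2\,r\,\d r+O(h^3).
\end{equation}
Moreover, uniformly for $s\in\partial\Sigma_1$,
\[
\Phi_s=-h\sqrt\ell\,\varphi_s(r)\cos n\omega+O(h^2)\ \text{ in }H^{-1}(\Omega),\qquad\varphi_s=\frac1r\Big(\psi\nu_s'+\frac\ua a\psi'\nu_s\Big).
\]
By \eqref{eq:res}, $(s+L_{A_h})^{-1}=(s+L_{A_0})^{-1}+O(h)$ from $H^{-1}$ to $H^1_0$. So the second term in \eqref{eq:exp} is
\begin{equation}\label{eq:second}
\frac{\pi\ell h^2}{n^2}\,\cT\Big[\int_0^1\varphi_sz_{n,s}\,r\,\d r\Big]+O(h^3),
\end{equation}
where $z_{n,s}(r)\cos n\omega=n^2(s+L_{A_0})^{-1}(\varphi_s\cos n\omega)$. This means that
\[
\frac{\ua}{r^2}z_{n,s}+\frac1{n^2}\Big(sz_{n,s}-\frac1r(raz_{n,s}')'\Big)=\varphi_s.
\]
Since $L_{A_0}\ge\alpha n^2$ on this Fourier mode, $\|z_{n,s}\|_{L^2}\le C\|\varphi_s\|_{L^2}/\alpha$. Testing with functions in $C_c^\infty(0,1)$, and recalling that $a$ is Lipschitz continuous, we find $z_{n,s}\to r^2\varphi_s/\ua$ weakly in $L^2(\Omega)$ as $n\to+\infty$. By dominated convergence and \eqref{eq:q},
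\[
\cT\Big[\int_0^1\varphi_sz_{n,s}\,r\,\d r\Big]\to\int_0^1\Big(\frac{\ua}{a^2}\psi'^2-\frac{q\psi^2}{\ua}\Big)r\,\d r.
\]
Adding \eqref{eq:first} and \eqref{eq:second}, we obtain
\begin{equation}\label{eq:limit}
\lim_{n\to+\infty}\lim_{h\to0}\frac{n^2}{\pi\ell h^2}\big(\cE[A_h]-\cE[a]\big)=\mathcal Q(\psi).
\end{equation}
Since $\inf_{\CD}\cE_T\le\cE[A_h]$, the lemma follows.
\end{proof}

\begin{rmk}[Failure of monotonicity]\label{R:mono}
The same computation applies to the scalar coefficient $a_h$, with $\xi=0$ and with $a$ in place of $\ua$. The limit \eqref{eq:limit} is then $\int_0^1a^{-1}(\psi'^2-q\psi^2)\,r\,\d r$, which exceeds $\mathcal Q(\psi)$ for $\psi\not\equiv0$. The set $[\alpha<a<1]$ is never empty. Hence, for every $T>0$ and every contrast, there are $n$ and $h$ such that
\[
A_h\le\kappa[\theta_h]\qquad\text{and}\qquad\cE[A_h]<\cE_T(\theta_h).
\]
Thus \cite[(4.4)]{MO25} does not hold in general. Its derivation treats the gradients of the eigenfunctions as orthogonal with respect to an arbitrary weight.
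\end{rmk}

For bounded $T$, we need to know that $q$ does not degenerate as $\alpha\to0$.

\begin{lem}\label{L:bounded}
Let $T_0\le T\le T_1$ and $\alpha<\gamma/2$. There is an interval $\mathcal J\subset[c,1]$ of length at least $c$ on which $\gamma/2\le a\le\alpha+(1-\alpha)\gamma$ and $q\ge c$. Here $c$ may depend on $T_1$.
\end{lem}

\begin{proof}
Choose $r_\ast$ with $\theta^\ast(r_\ast)=\gamma$. By \eqref{eq:clip} and the monotonicity of $p$, we have $\theta^\ast=1$ for $r\ge r_\ast/\gamma$. The volume constraint then gives $r_\ast\ge\gamma\sqrt{1-\gamma}$.

We first claim that
\begin{equation}\label{eq:escape}
\Pb(\zeta_r\le T/16)\ge c\quad\text{ whenever }a(r)\ge\gamma/2.
\end{equation}
Since $r\sqrt a$ is nondecreasing, the function $\exp(-\sqrt s\int_r^1a^{-1/2})$ is a weak subsolution to $sV-\dv(a\nabla V)=0$ for $s>0$. It equals $1$ on $\partial\Omega$, so it lies below $V_s$. Thus $\Pb(\zeta_r\le T/16)\ge e^{-\sqrt{2s/\gamma}}-e^{-sT_0/16}$, and a large fixed $s$ gives \eqref{eq:escape}.

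We next show that $\ell\ge c$. By \eqref{eq:escape}, $H(r_\ast)\ge c_1>0$. By \eqref{eq:H}, $H'\le\sqrt{2\ell}$ on $(0,r_\ast]$. If $\sqrt{2\ell}\le c_1/2$, then $H\ge c_1/2$ on $(0,r_\ast]$, so that $\Pb(\zeta_r\le T/4)\ge2c_1/T$ there. Then \eqref{eq:H} yields $\sqrt{2\ell}\ge H'(r_\ast)\ge c_1r_\ast/T_1$. In either case $\ell\ge c$.

By \eqref{eq:radial}, $(r^4p^2)'=4r^3\cT[V_sW_s]\le4k_0$. By \eqref{eq:clip}, $(ra)^2\ge r^4p^2/(4\ell)$ on $(0,r_\ast]$, with equality at $r_\ast$. Hence $a\ge\gamma/2$ on $[r_\ast-2\Delta,r_\ast]$ for some $\Delta\in[c,r_\ast/4]$. Take $\mathcal J=[r_\ast-\Delta,r_\ast]$ and let $r\in\mathcal J$. By \eqref{eq:escape},
\[
F_r(3T/4)\ge\tfrac18\,\Pb(\zeta_r\le T/16)^2\ge c.
\]

It remains to bound the probability in \eqref{eq:D}. Write $\Pb(\sigma_r>t)=\int e^{-\lambda t}\,\d\mathsf m(\lambda)$, where $\mathsf m$ is the normalized spectral measure of $1$ for $L_a^{(r)}$. Then
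\[
\int\frac{\lambda}{\lambda+s}\,\d\mathsf m=\min_{\varphi\in1+H_0^1(B_r)}\frac1{|B_r|}\int_{B_r}\Big(\varphi^2+\frac as|\nabla\varphi|^2\Big)\d x.
\]
This is at most $Cs^{-1/2}$ for large $s$, by a boundary layer test function. It is at least $c$ for $s=1$, by the trace inequality on $B_r\setminus B_{r-\Delta}$, where $a\ge\gamma/2$. The first bound gives $\mathsf m((s,\infty))\le Cs^{-1/2}$, and the second then gives $\mathsf m([c,C])\ge c$ for suitable constants. Therefore
\[
\Pb(T/2<\sigma_r\le3T/4)=\int(e^{-\lambda T/2}-e^{-3\lambda T/4})\,\d\mathsf m\ge c.
\]
Now \eqref{eq:D} and $p^2\le k_0$ give $q\ge c$.
\end{proof}

Suppose that \eqref{eq:break} fails along a sequence with $\alpha\to0$ and $T_0\le T\le(\tau_\gamma-\delta)/\sqrt\alpha$. We may assume that $T$ is bounded or tends to $+\infty$.

In the first case, $1/\ua\ge(1-\gamma)/\alpha$ on the interval $\mathcal J$. A translate $\psi$ of a fixed bump function supported in $\mathcal J$ satisfies $\mathcal Q(\psi)\le C-c/\alpha<0$ for small $\alpha$.

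In the second case, choose a smooth $\psi$ whose quotient in \eqref{eq:tau} exceeds $(\tau_\gamma-\delta)^2$. By density, we may take its support in $(0,\rho)$ if $\rho<1$, and in $(0,1]$ if $\rho>1$. By Lemma \ref{L:long}, the support eventually lies in $[\alpha<a<1]$. Since $q/\ua=(1+\alpha-a)T^2q/(\alpha T^2)$, the same lemma gives
\[
\limsup\mathcal Q(\psi)\le\rho\int_0^{\rho_1}\Big(\psi'^2-\frac{r(\rho-r)}{9(\tau_\gamma-\delta)^2}\psi^2\Big)\d r<0.
\]
Both cases contradict Lemma \ref{L:second}, so \eqref{eq:break} is proved.

Finally, let $(\theta,A)$ be a relaxed design that is invariant under rotations. Its state is radial by uniqueness, so $\cE[A]=\cE[Ae_r\cdot e_r]$. Since $Ae_r\cdot e_r\le\kappa[\theta]$, monotonicity on radial coefficients gives $\cE[A]\ge\cE_T(\theta)$. By \eqref{eq:break}, this design is not optimal. This completes the proof of (i).

\section{Proof of (ii) in Theorem \ref{T:main}}\label{S:ii}
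Put $\tau=\tau_\gamma+\delta$. For an arbitrary $\theta\in\Theta$, write
\[
\ta=\kappa[\theta],\qquad b=\ta-a,\qquad\Phi_s=\dv(bW_s\nabla\ub),\qquad v=L_{\ta}^{-1}\Phi_0.
\]
We measure the distance from $\theta$ to $\theta^\ast$ by
\[
\cN=E+I,\qquad E=\int_\Omega\ta|\nabla v|^2\,\d x,\qquad I=\int_\Omega b(\ell-M)\,\d x=-\int_\Omega bM\,\d x.
\]
By Lemma \ref{L:rad}, $b(\ell-M)\ge0$ a.e. Note also that $\|\Phi_0\|_{H^{-1}}^2\le E$ and that
\begin{equation}\label{eq:inj}
\dv(b\nabla\ub)=0\quad\text{ implies }\quad b=0.
\end{equation}
Indeed, $rb\ub'$ is then independent of $r$, and it tends to zero as $r\to0$.

\begin{prop}\label{P:stab}
If $\alpha$ is small enough and $T\sqrt\alpha\ge\tau$, then every $\theta\in\Theta$ with $\cE_T(\theta)\le\cE_T(\theta^\ast)+1/T$ satisfies
\[
\cE_T(\theta)-\cE_T(\theta^\ast)\ge\frac12\Big(1-\frac{\tau_\gamma}\tau\Big)\cN.
\]
\end{prop}

\begin{proof}
By \eqref{eq:inj}, we may assume $\cN>0$. Consider any sequence of $(\alpha,T,\theta^\ast,\theta)$ that satisfies the hypotheses, with $\alpha\to0$. Then $T\to+\infty$, so Lemma \ref{L:long} applies. It suffices to prove that, along a subsequence,
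\begin{equation}\label{eq:goal}
\liminf\frac{\cE_T(\theta)-\cE_T(\theta^\ast)}{\cN}\ge1-\frac{\tau_\gamma}\tau.
\end{equation}

\smallskip
\noindent\emph{Step 1. The competitor has no slow modes.} We claim that
\begin{equation}\label{eq:gap}
L_{\ta}\ge cT^{-1/2},\qquad\cN\le C/T,\qquad\|v\|_{L^2}^2\le CT^{1/2}\cN.
\end{equation}
Put $\mu=2/T$. The elementary inequality $(t-1+e^{-t})/t^2\ge1/(t+2)$ gives $(\lambda+\mu)^{-1}\le g(\lambda)$, and clearly $g(\lambda)\le k_0/\lambda$. Thus
\[
G_{\ta}(\mu)\le\cE_T(\theta)\le\langle1,\ub\rangle+C/T.
\]
Apply \eqref{eq:trial} with $s=\mu$ and $U=\ub$, so that $\Xi=1-(\mu+L_{\ta})\ub=\Phi_0-\mu\ub$. Since $|M-\ub'^2|\le C/T$, we have $\langle\Xi,\ub\rangle=I+O(1/T)$. Hence
\begin{equation}\label{eq:apriori}
I+\langle\Xi,(\mu+L_{\ta})^{-1}\Xi\rangle\le C/T.
\end{equation}
Let $(\lambda,\varphi)$ be the first eigenpair of $L_{\ta}$, with $\varphi\ge0$ and $\|\varphi\|_{L^2}=1$. If $(\lambda+\mu)\|\ub\|_{L^\infty}>1/2$, then $\lambda\ge c$. Otherwise $\langle\Xi,\varphi\rangle\ge\|\varphi\|_{L^1}/2$, and \eqref{eq:apriori} gives $\|\varphi\|_{L^1}^2\le C(\lambda+\mu)/T$. Nash's inequality in the plane \cite{N58} then yields
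\[
1=\|\varphi\|_{L^2}^4\le C\|\nabla\varphi\|_{L^2}^2\|\varphi\|_{L^1}^2\le\frac{C\lambda(\lambda+\mu)}{\alpha T}\le CT(\lambda+\mu)^2.
\]
This proves the first bound in \eqref{eq:gap}, and hence the third. It also gives $L_{\ta}^{-1}\le2(\mu+L_{\ta})^{-1}$. Since $\langle\mu\ub,(\mu+L_{\ta})^{-1}\mu\ub\rangle\le C\mu$, the second bound follows from \eqref{eq:apriori}.

\smallskip
\noindent\emph{Step 2. The stream function.} The field $j=\ta\nabla v+b\nabla\ub$ is divergence free. Hence there is $\Psi\in H^1(\Omega)$ such that
\begin{equation}\label{eq:stream}
\frac1r\partial_\omega\Psi=j_r:=\ta\,\partial_rv+b\ub',\qquad\partial_r\Psi=-\frac{\ta}{r}\,\partial_\omega v.
\end{equation}
Let $\Psi^0$ be $\Psi$ minus its mean over each circle. Write $\|\cdot\|$ for the norm of $L^2(0,2\pi)$ in $\omega$, and define the functions of $r$
\[
y=\|\Psi^0\|,\qquad z=\int\ta(\Psi^0)^2\,\d\omega,\qquad\Pi=\int\ta|\nabla v|^2\,\d\omega.
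\]
Then $\int_0^1\Pi r\,\d r=E$. We claim that there are radii $r_1\to0$ such that, uniformly in $r$,
\begin{equation}\label{eq:y}
y(r)^2\le(C\sqrt r+o(1))\cN\quad(r_1\le r\le1),\qquad\|\Psi^0\|_{L^2(B_r)}^2\le(Cr^2+o(1))\cN.
\end{equation}

First, completing the square gives
\[
j_r=\frac r2+\ta\Big(\partial_rv-\frac r{2a}\Big)\le\frac r2+\frac a{2r}\,\ta(\partial_rv)^2.
\]
The oscillation of a periodic function is at most the integral of the positive part of its derivative. Thus, for a.e.~$r$,
\begin{equation}\label{eq:osc}
\sup_\omega|\Psi^0|\le\pi r^2+a\Pi/2.
\end{equation}
The cubic null Lagrangian is the identity $\int(\Psi^0)^2\partial_\omega\Psi\,\d\omega=0$. By \eqref{eq:stream}, it reads
\[
z-ay^2=\frac{2a}r\int\ta\,\partial_rv\,(\Psi^0)^2\,\d\omega.
\]
If $a\Pi\le r^2$, the right-hand side is at most $8ar\sqrt{\Pi z}$ by \eqref{eq:osc}. If $a\Pi>r^2$, we simply use $z\le y^2$. In both cases,
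\begin{equation}\label{eq:z}
z\le2ay^2+64a^2r^2\Pi+\frac{a\Pi}{r^2}y^2.
\end{equation}

Next, $y\le r\|j_r\|$ by Wirtinger's inequality, and $j_r^2\le2\ta|\nabla v|^2+C|b|$. For a small $c>0$, we have $M\le k_0r^2/(4\alpha^2)\le\ell/2$ on $B_{c\alpha}$. Hence $\int_{B_{c\alpha}}|b|\,\d x\le CI$, and
\begin{equation}\label{eq:core}
\int_0^{c\alpha}y^2\,\frac{\d r}r\le\int_{B_{c\alpha}}j_r^2\,\d x\le C\cN.
\end{equation}

Put $r_0=(\alpha^{1/16}\cN)^{1/4}$. By \eqref{eq:gap}, $\cN\le C\sqrt\alpha$, so $\alpha+Cr_0\le C\alpha^{1/8}$. Choose $r_1\in(r_0,2r_0)$ at which \eqref{eq:osc} holds and $\Pi(r_1)\le\cN/r_0^2$. Using $a\le\alpha+Cr$, we obtain
\begin{gather*}
y(r_1)\le C\big(r_0^2+\alpha^{1/8}\cN r_0^{-2}\big)=o(\sqrt{\cN}),\qquad\int_{r_1}^1\frac{a\Pi}{r^3}\,\d r\le\frac{C\alpha^{1/8}\cN}{r_0^4}=o(1),\\
\int_0^{r_1}y^2r\,\d r\le r_1^2\int_{B_{r_1}}j_r^2\,\d x\le Cr_1^2(\cN+r_1^2)=o(\cN).
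\end{gather*}
Let $Y=\max_{[r_1,1]}y$. By \eqref{eq:core}, $\alpha\int_{r_1}^1y^2\,\d r/r\le C\alpha\cN+C\alpha|\log\alpha|Y^2$. So \eqref{eq:z} gives
\[
\int_{r_1}^rz(t)\,\frac{\d t}t\le(Cr+o(1))(Y^2+\cN).
\]
By \eqref{eq:stream}, $|(y^2)'|=2|\int\Psi^0\partial_r\Psi\,\d\omega|\le2\sqrt{\Pi z}$. Therefore, for $r_1\le r\le1$,
\[
y(r)^2\le o(\cN)+2\sqrt{\cN}\,\big((Cr+o(1))(Y^2+\cN)\big)^{1/2}.
\]
Taking the maximum gives $Y^2\le C\cN$. Substituting this bound back proves \eqref{eq:y}.

\smallskip
\noindent\emph{Step 3. Reduction to one cross term.} Let $h$ be radial and Lipschitz continuous, and let $\varphi\in H_0^1(\Omega)$. We use $\int_\Omega j\cdot\nabla(h\varphi)\,\d x=0$ and integrate by parts in $\omega$ to get
\begin{equation}\label{eq:mult}
\int_\Omega hb\nabla\ub\cdot\nabla\varphi\,\d x=\int_\Omega h'\Psi^0\,\frac{\partial_\omega\varphi}r\,\d x-\int_\Omega h\ta\nabla v\cdot\nabla\varphi\,\d x.
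\end{equation}
Let $R(s)=\langle\Phi_s,(s+L_{\ta})^{-1}\Phi_s\rangle$, and choose $d=cT^{-1/2}$ such that $L_a,L_{\ta}\ge2d$. By \eqref{eq:mult} with $h=W_s$, \eqref{eq:y}, \eqref{eq:W} and \eqref{eq:res},
\[
|R(s)|\le C\alpha^{-3}(1+|s|)^2\cN\qquad(s\in\Sigma_{-d}).
\]
We move the contour in $\cT[R]$ to $\partial\Sigma_{-d}$, crossing the double pole at the origin. This gives
\[
\cT[R]=k_0R(0)+\frac1T\,\partial_sR(0)+O\big(\alpha^{-3}d^{-2}e^{-dT}\big)\cN.
\]
The last term is $o(\cN)$, since $1/\alpha\le T^2/\tau^2$. Now $R(0)=E$ and $\partial_sW_s|_{s=0}=-w$, so
\[
\partial_sR(0)=-\|v\|_{L^2}^2+2\int_\Omega wb\nabla\ub\cdot\nabla v\,\d x.
\]
Using \eqref{eq:exp}, \eqref{eq:gap} and \eqref{eq:mult} with $h=w$, we arrive at
\begin{equation}\label{eq:K}
\cE_T(\theta)-\cE_T(\theta^\ast)=(1+o(1))\cN+\frac{2K}T,\qquad K:=\int_\Omega w'\Psi^0\,\frac{\partial_\omega v}r\,\d x.
\end{equation}

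\smallskip
\noindent\emph{Step 4. The limiting profile.} Put $\eta=2\sqrt\alpha$. For $t\in[\alpha,1]$,
\[
\frac{t^2}{t+\eta}+\frac\alpha{1-t+\eta}\le t.
\]
Indeed, this is equivalent to $\alpha/t+\alpha/\eta\le1-t+\eta$, which follows from $\alpha/t\le1+\alpha-t$. By \eqref{eq:stream}, we therefore have $E_1+E_2\le E$, where
\[
E_1=\int_\Omega\frac{(\partial_r\Psi)^2}{\ta+\eta}\,\d x,\qquad E_2=\int_\Omega\frac{\alpha}{1-\ta+\eta}\Big(\frac{\partial_\omega v}r\Big)^2\d x.
\]
Both denominators are affine in $\ta$, which is what allows the null Lagrangian to be used. Along a subsequence, $E_i/\cN\to\overline E_i$, with $\overline E_1+\overline E_2\le1$.

Let $n=\lceil T^{1/4}\rceil$. Write $\Psi^0=S+X$, where $S$ contains the angular frequencies of modulus at most $n$, and $X$ contains the others. Then
\[
\|\partial_\omega S\|\le ny,\qquad\sup_\omega|\partial_\omega S|\le Cn^{3/2}y,\qquad\sup_\omega X^2\le2\|X\|\|\partial_\omega X\|\le Cy(1+\sqrt\Pi).
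\]
Since $\int X^2\partial_\omega X\,\d\omega=0$, \eqref{eq:stream} gives
\[
\ub'\int bX^2\,\d\omega=\frac1r\int X^2\partial_\omega S\,\d\omega-\int\ta\,\partial_rv\,X^2\,\d\omega.
\]
Fix $r_2\in(0,\rho_1)$. On $[r_2,1]$, we have $|\ub'|\ge r_2/2$ and $y^2\le C\cN$. With \eqref{eq:gap}, it follows that
\begin{equation}\label{eq:null}
\int_{r_2}^1\Big|\int bX^2\,\d\omega\Big|\,\d r\le C(r_2)\big(n^{3/2}\cN^{3/2}+\cN^{5/4}\big)=o(\cN).
\end{equation}

Set $\psi_\alpha=\|X\|/\sqrt{\cN}$. Since $|\psi_\alpha'|\le\sqrt{\Pi/\cN}$, these functions are bounded in $H^1(r_2,1)$. Along a diagonal subsequence, $\psi_\alpha\to\psi$ uniformly and weakly in $H^1(r_2,1)$ for every $r_2$. By \eqref{eq:null},
\begin{equation}\label{eq:weights}
\frac1{\cN}\int\ta X^2\,\d\omega\to a_0\psi^2\quad\text{ in }L^1(r_2,1).
\end{equation}

We check that $\psi$ satisfies the boundary conditions in \eqref{eq:tau}. By \eqref{eq:y}, $\psi(r)^2\le C\sqrt r$, so $\psi(0_+)=0$. If $\rho<r_3<1$, then $M-\ell\ge c(r_3)>0$ on $[r_3,1]$ eventually. Thus $\int_{\Omega\setminus B_{r_3}}|b|\,\d x\le C(r_3)I$, and so $\int_{\Omega\setminus B_{r_3}}j_r^2\,\d x\le C(r_3)\cN$. As $\|X\|\le\|j_r\|/n$, we conclude that $\psi=0$ on $[\rho,1]$ when $\rho<1$.

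Finally, $\cN\psi_\alpha\psi_\alpha'=\int X\partial_r\Psi\,\d\omega$. Let $h$ be bounded and vanish near $0$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give, in the limit,
\[
\Big(\int_0^1h\psi\psi'\,\d r\Big)^2\le\overline E_1\int_0^1\frac{a_0}r(h\psi)^2\,\d r.
\]
The functions $h\psi$ are dense in $L^2([\psi>0])$, and $\psi'=0$ a.e.~on $[\psi=0]$. Since $r/a_0=\rho$ on $(0,\rho_1)$, duality and \eqref{eq:tau} yield
\begin{equation}\label{eq:psi}
\rho\int_0^{\rho_1}\psi'^2\,\d r\le\overline E_1,\qquad\frac\rho9\int_0^{\rho_1}r(\rho-r)\psi^2\,\d r\le\tau_\gamma^2\,\overline E_1.
\end{equation}

\smallskip
\noindent\emph{Step 5. The sharp bound on $K$.} We split $K$ into three parts. By \eqref{eq:y} and $\|\nabla v\|_{L^2}^2\le\cN/\alpha$, the integral over $B_{r_2}$ has modulus at most
\[
(Cr_2+o(1))\cN/\sqrt\alpha\le(Cr_2+o(1))T\cN.
\]
For the contribution of $S$ on $\Omega\setminus B_{r_2}$, we integrate by parts in $\omega$. By \eqref{eq:gap} and \eqref{eq:y}, its modulus is at most
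\[
C(r_2)\,n\|\Psi^0\|_{L^2}\|v\|_{L^2}\le C(r_2)T^{1/2}\cN=o(T\cN).
\]
The contribution $K_X$ of $X$ on $\Omega\setminus B_{r_2}$ satisfies
\[
K_X^2\le\frac{E_2}\alpha\int_{\Omega\setminus B_{r_2}}w'^2(1-\ta+\eta)X^2\,\d x.
\]
By \eqref{eq:weights}, Lemma \ref{L:long} and \eqref{eq:psi},
\[
\limsup\frac{\alpha K_X^2}{\cN^2}\le\overline E_2\int_0^{\rho_1}\frac{\rho^2}9\Big(1-\frac r\rho\Big)\psi^2r\,\d r\le\tau_\gamma^2\,\overline E_1\overline E_2\le\frac{\tau_\gamma^2}4.
\]
Since $T\sqrt\alpha\ge\tau$, we obtain $\limsup2|K|/(T\cN)\le\tau_\gamma/\tau+Cr_2$. Letting $r_2\to0$ and using \eqref{eq:K}, we get \eqref{eq:goal}.
\end{proof}

Proposition \ref{P:stab} shows that $\theta^\ast$ minimizes $\cE_T$ on all of $\Theta$. Since $\CD\subset\Theta$, \eqref{eq:upper} gives $\inf_{\CD}\cE_T=\cE_T(\theta^\ast)$. Along any minimizing sequence in $\Theta$, we have $\cN\to0$, and hence $\dv(b\nabla\ub)\to0$ in $H^{-1}(\Omega)$. By \eqref{eq:inj}, its only weak-$\ast$ limit point is $\theta^\ast$. In particular, the minimizer is unique. Its remaining properties are contained in Lemma \ref{L:rad}. This completes the proof of (ii).

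\section{Proof of (iii) in Theorem \ref{T:main}}\label{S:iii}
Solutions $\phi_\e^\ast$ to $(P)$ exist for all $T,\e>0$ by \cite[Theorem 1.1\,(i)]{MO25}. They belong to $\Theta$. Indeed, comparison with $(\phi_\e^\ast)_+\in U_{\rm ad}$ shows that the negative part of $\phi_\e^\ast$ is constant, and this constant is zero because $\gamma>0$.

Let $T$ be as in (i), and choose $\chi\in\CD$ with $\cE_T(\chi)<\min_{\Theta_{\rm rad}}\cE_T$. The Neumann heat semigroup approximates $\chi$ in $L^1(\Omega)$ by elements of $\Theta\cap H^1(\Omega)\subset U_{\rm ad}$. Since $L^1$-convergence of the coefficients implies $H$-convergence, some $\phi\in\Theta\cap H^1(\Omega)$ satisfies the same strict inequality. For small $\e$,
\[
\cE_T(\phi_\e^\ast)\le J_\e^T(\phi_\e^\ast)\le J_\e^T(\phi)<\min_{\Theta_{\rm rad}}\cE_T,
\]
so $\phi_\e^\ast$ is not radial.

Let $T$ be as in (ii). Then $\theta^\ast\in U_{\rm ad}$, and
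\[
\cE_T(\theta^\ast)+\frac\e2\|\nabla\phi_\e^\ast\|_{L^2}^2\le J_\e^T(\phi_\e^\ast)\le\cE_T(\theta^\ast)+\frac\e2\|\nabla\theta^\ast\|_{L^2}^2.
\]
Hence $\cE_T(\phi_\e^\ast)\to\cE_T(\theta^\ast)$ and $\|\nabla\phi_\e^\ast\|_{L^2}\le\|\nabla\theta^\ast\|_{L^2}$. By (ii), $\phi_\e^\ast\to\theta^\ast$ weakly in $H^1(\Omega)$, and the bound on the gradients makes the convergence strong. This completes the proof of Theorem \ref{T:main}.

\appendix
\section{Log-concavity for radial exit times}
The representation in (a) below goes back to Kent \cite{K80}. Part (b) is then an instance of the fact that convolution preserves monotone hazard rates \cite{BMP63}. We include short proofs.

\begin{lem}\label{L:app}
Let $a=a(r)\in[\alpha,1]$ be measurable. Let $\lambda_n(r)$ be the radial eigenvalues of $L_a^{(r)}$ in increasing order, with $\lambda_n(0)=+\infty$.
\begin{itemize}
\item[\rm(a)] The variable $\zeta_r$ has the law of $\sum_n\epsilon_nX_n/\lambda_n(1)$. Here all the variables are independent, the $X_n$ are standard exponential, and $\epsilon_n\in\{0,1\}$ with $\Pb(\epsilon_n=0)=\lambda_n(1)/\lambda_n(r)$. Consequently, $\zeta_r$ is stochastically nonincreasing in $r$, $\Pb(\zeta_r<t)>0$ for all $t>0$, and $\Ex\zeta_r^3\le6\ub(0)^3$.
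\item[\rm(b)] $F_r(t_1)F_r(t_2)\ge F_r(0)F_r(t_1+t_2)$ for all $t_1,t_2\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Z(r,s)$ be the radial solution to $\dv(a\nabla Z)=sZ$ with $Z(0,s)=1$. By Picard iteration, its $n$-th Taylor coefficient in $s$ lies between $0$ and $(4\alpha)^{-n}/(n!)^2$. So $Z(r,\cdot)$ is entire of order at most $1/2$. Its zeros are the numbers $-\lambda_n(r)$. They are simple, because
\[
ra\,(Z\,\partial_sZ'-Z'\,\partial_sZ)=\int_0^rZ(t,s)^2\,t\,\d t.
\]
Hadamard's factorization theorem gives $Z(r,s)=\prod_n(1+s/\lambda_n(r))$, and hence
\[
V_s(r)=\frac{Z(r,s)}{Z(1,s)}=\prod_n\Big(\pi_n+(1-\pi_n)\frac{\lambda_n(1)}{\lambda_n(1)+s}\Big),\qquad\pi_n=\frac{\lambda_n(1)}{\lambda_n(r)}.
\]
By domain monotonicity, $\pi_n\in[0,1]$ is nondecreasing in $r$. This proves the representation and the stochastic monotonicity. Since $\sum_n1/\lambda_n(1)=\Ex\zeta_0=\ub(0)$ is finite, Markov's inequality for the tail of the series and independence give $\Pb(\zeta_r<t)>0$. Minkowski's inequality gives the moment bound.

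(b) Let $\mathcal C$ be the class of functions on $[0,\infty)$ that vanish on $[T,\infty)$ and are smooth, positive, nonincreasing and log-concave on $[0,T)$. Then $k\in\mathcal C$. For $h\in\mathcal C$, $\lambda>0$ and $\pi_0\in[0,1]$, put
\[
h_1(t)=\int_0^\infty h(t+x)\lambda e^{-\lambda x}\,\d x,\qquad h_2=\pi_0h+(1-\pi_0)h_1.
\]
By log-concavity, $\varrho=h_1/h\in(0,1]$ is nonincreasing on $[0,T)$. Since $h_1'=\lambda(h_1-h)$,
\[
-\frac{h_2'}{h_2}=\frac{\pi_0(-h'/h)+(1-\pi_0)\lambda(1-\varrho)}{\pi_0+(1-\pi_0)\varrho}.
\]
The numerator is nonnegative and nondecreasing, and the denominator is positive and nonincreasing. Thus $h_2\in\mathcal C$.

We apply this repeatedly to the terms of the series for $\zeta_r+\hat\zeta_r$ and pass to the limit, which is allowed because the sum has no positive atoms. It follows that $F_r$ is log-concave on $[0,T)$. This gives (b) if $t_1+t_2<T$. Otherwise the right-hand side of (b) is zero.
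\end{proof}

\end{document}
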